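# Heavy Traffic Limits and Nearly Optimal Policies for Queueing Networks with Setup Times and Switching Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study open queueing networks in heavy traffic in which a change of a server's activity can incur a fixed cost and a random setup time. The routing may be controlled and may have feedback. There may be any number of bottlenecks, and the nominal allocation of the servers need not be unique. We assume infinite buffers, preemptive-resume service, independent renewal data with bounded mean residual lives, and a Lipschitz holding cost of linear growth. The setup times are not scaled, and the switching costs are scaled so as to compete with the holding cost.

We prove that the minimal discounted cost, over all non-anticipative policies, converges to the value of a Brownian control problem in which one of the controls is a periodic fluid schedule. Finite tables of decisions for this problem give nearly optimal policies for the network. The minimal average cost also converges, provided that there are no charges for lost production, the interarrival times are not deterministic, and a spare capacity condition holds. As an application, we find the exact heavy traffic constant for the optimal control of a symmetric polling system with $m$ servers and $K>m$ queues.

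**Key Words:** controlled queueing networks, heavy traffic, setup times, switching costs, averaging, approximately optimal policies, average cost per unit time, polling systems.

## 1. Introduction

A heavy traffic model is useful for control if its good policies can be converted into good policies for the physical system. Kushner and Ramachandran [1] proved such a result for a network whose processors, inputs and links can be shut off at a fixed cost. They treat a discounted cost and two single class processors in tandem, and they postulate that the limit problem has a nearly optimal policy of a regular form. In their limit, a finite string of switches collapses into one instant. They point to several customer classes, continuously controlled variances and the average cost as further problems.

Fixed costs and several classes together change the nature of the problem. Suppose that the queues have size $1/\epsilon$ and that time is measured in units of $1/\epsilon^2$. (Our $\epsilon$ is the $\sqrt\epsilon$ of [1].) A server shared by two classes must then switch on the order of $1/\epsilon$ times per unit time. The simultaneous impulses of [1] turn into an endless circulation, and the scaled queue lengths oscillate too fast to converge. A cost of order $\epsilon$ per switch survives in the limit. So does a setup time of fixed length, since the capacity it consumes is comparable to all of the spare capacity.

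Without setups, the appropriate limit is Harrison's Brownian control problem [2], [3]. Budhiraja and Ghosh [4] proved convergence of the discounted values for a broad class of networks with a unique nominal allocation. Atar, Castiel and Reiman [5] showed that non-uniqueness leads to control of the variance.

With setups, Coffman, Puhalskii and Reiman [6], [7] proved an averaging principle for one server and two queues under exhaustive service. Reiman and Wein [8], Markowitz, Reiman and Wein [9], and Markowitz and Wein [10] derived diffusion control problems for one server by assuming that this principle extends to other policies. The network studies [11], [12] concern given service rules. Hu, Dong and Perry [13] proved asymptotic optimality for one server when the switchover times are large, in which case the limit is deterministic. We know of no published proof that identifies the limit of the optimal costs for a network with setups at the diffusion scale.

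We give such a proof, under the assumptions of Section 2. At each moment the limit controller chooses a closed fluid schedule for the whole network. That schedule determines the drift, covariance and running cost of a diffusion, which can also be displaced instantaneously. The results are as follows.

* The optimal discounted costs converge to the value of this problem, and finite tables of decisions are nearly optimal for the network (Theorem 5.2). No averaging principle or regularity of a limit policy is assumed, and the competing policies need not be cyclic.
* Under the additional condition (A2.4), the optimal average costs converge (Theorem 6.1). For linear holding costs, fixed setup times, no switching costs and load $\rho$, this identifies the limit of $1-\rho$ times the minimal mean holding cost.
* For $m$ servers and $K>m$ symmetric queues with random interarrival times, that limit is $[c_a^2+c_s^2+(K-m)s]/2$ (Theorem 7.1). Here $c_a^2,c_s^2$ are the squared coefficients of variation of the interarrival and service times, and $s$ is the mean setup time in units of the mean service time.

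These results complement those of [1], where the buffers are finite and the switching costs have order one. We do not obtain a rate of convergence.

Several earlier ideas are used. The separation of time scales is that of [6]–[9]. Reversible displacements come from [3], and discrete review with safety stocks from [14]. Lower bounds by smooth subsolutions go back to [15], and shifting before mollifying to [16]. Averaging a fast controlled motion over an intermediate time scale is familiar in singularly perturbed control [17].

The main observation is that adding stock to the buffers never makes a schedule infeasible. This yields smooth subsolutions that remain valid for slightly infeasible schedules. Most short pieces of the path of *any* physical policy can be closed up into such a schedule. Consequently we need no information about the solution of the deterministic scheduling problem.

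Section 2 describes the model, Section 3 contains the basic estimates, and Section 4 treats the limit problem. The discounted and average costs are dealt with in Sections 5 and 6. The polling problem is solved in Section 7.

## 2. The Network and the Assumptions

There are $K$ buffers and finitely many servers. Server $j$ has a finite set $A_j$ of *activities* and is always in exactly one of them. Let $A$ be the disjoint union of the $A_j$. There are three kinds of activity.

* A *service* activity removes a customer from a specified buffer and sends it, at random, to some buffer or to the exterior.
* An *input* activity adds a customer to a possibly random buffer.
* A *null* activity does nothing.

Activity $a$ has a cost rate $q_a\ge0$, which represents lost production. A null activity with $q_a=0$ is called *idle*. A server with a service activity is a *processor*. We suppose that each processor has an idle activity and no input activity. The other servers are *sources*.

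Each non-null activity has a renewal clock with intervals distributed as $D_a>0$. The clock runs at speed $1+\epsilon\theta_a$ while its server is in $a$, and is frozen otherwise. At each renewal the queue vector $Q$ receives an independent increment, of the kind just described, distributed as $\zeta_a$. Put
$$v_a=E\zeta_a/ED_a,\qquad \Sigma_a=\operatorname{Cov}(\zeta_a-v_aD_a)/ED_a,$$
with $v_a=0$ and $\Sigma_a=0$ for null activities.

The permitted *switches* of server $j$ are the edges of a strongly connected directed graph on $A_j$. A switch $e$ has a cost $k_e\ge0$ and a random setup time with mean $s_e\ge0$. If $s_e>0$, then $e$ leads to an idle activity, and the server must remain there at least until the setup time has elapsed. Several switches may be made at one instant.

For example, a multiclass machine has activities "ready for class $i$" and "serving class $i$", with setups on the edges between the ready states. An input that can be shut off has a null activity with $q_a>0$. A choice of routes, including diversion to the exterior, is a choice between service activities.

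A *policy* makes finitely many switches in bounded time and never has more servers working on a buffer than there are customers in it. It may be randomized and may use the whole past, but it does not see the remaining part of any clock interval or setup.

Define $X^\epsilon(t)=\epsilon Q(t/\epsilon^2)$. Time is measured in this scale unless stated otherwise, and we usually drop the superscript. Let $T_a(t)$ be the time spent in $a$ during $[0,t]$. The cumulative cost is
$$\mathcal C(t)=\int_0^t h(X(s))\,ds+\frac1\epsilon\sum_a q_aT_a(t)+\epsilon\sum_{\text{switches }e\text{ in }[0,t]}k_e. \tag{2.1}$$

A *situation* $\mathfrak s$ consists of the queue vector, the current activities, and the elapsed parts of the current clock intervals and setups. Its scaled queue vector is denoted by $x$. For $\beta>0$ let
$$J^\epsilon(\mathfrak s,\pi)=E^\pi_{\mathfrak s}\int_{[0,\infty)} e^{-\beta t}d\mathcal C(t),\qquad V^\epsilon(\mathfrak s)=\inf_\pi J^\epsilon(\mathfrak s,\pi),$$
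$$\gamma^\epsilon(\mathfrak s)=\inf_\pi\limsup_{t\to\infty}E^\pi_{\mathfrak s}\mathcal C(t)/t .$$
Write $G=[0,\infty)^K$, $G^\circ=(0,\infty)^K$ and $\mathbf 1=(1,\dots,1)$.

**A2.1.** *The clock intervals, increments and setup times form mutually independent i.i.d. sequences whose laws do not depend on $\epsilon$. For each clock interval or setup time $D$, the mean residual life $E[D-t\mid D>t]$ is bounded in $t$.*

**A2.2.** *The function $h\ge0$ is Lipschitz on $G$, and $\liminf_{|z|\to\infty}h(z)/|z|>0$.*

We extend $h$ to $\mathbb R^K$ by $h(z)=h(z^+)$. A *nominal plan* is a vector $\alpha\ge0$ such that
$$\sum_{a\in A_j}\alpha_a=1\ \text{ for each } j,\qquad \sum_a\alpha_av_a=0,\qquad \sum_a\alpha_aq_a=0 .$$
An activity is *basic* if it has positive weight in some nominal plan.

**A2.3.** *There is a nominal plan, and each buffer can be reached from the exterior, with positive probability, through basic activities.*

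Fix a nominal plan $\alpha^*$ that is positive on all basic activities. Put $\theta(\alpha)=\sum_a\alpha_a\theta_av_a$ and $v(\mu)=\sum_a\mu_av_a$. Define
$$\mathcal M=\Big\{\mu:\ \sum_{a\in A_j}\mu_a=0\text{ for each }j,\ \ \mu_a\ge0\text{ for nonbasic }a\Big\},\qquad \mathcal D=v(\mathcal M),$$
$$d(y)=\min\Big\{\sum_aq_a\mu_a:\ \mu\in\mathcal M,\ v(\mu)=y\Big\},\qquad y\in\mathcal D .$$
Thus $\mathcal D$ is the polyhedral cone of attainable displacements, and $d$ is their cost. The function $d$ is nonnegative, subadditive and positively homogeneous. It vanishes on the subspace
$$L=\{v(\mu):\ \mu\in\mathcal M,\ \mu_a=0\text{ for nonbasic }a\}.$$

The next condition is used only for the average cost.

**A2.4.** *All $q_a$ are zero. Each basic input activity has $\operatorname{var}D_a>0$. There are a nominal plan $\alpha$ and $y\in\mathcal D$ such that all components of $\theta(\alpha)+y$ are negative.*

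**Comments on the assumptions.** Condition (A2.1) includes all bounded and all phase type distributions. It implies that the residual lives have exponential tails, uniformly in the age.

The bottlenecks are the processors whose idle activities are nonbasic, and the workload is the projection of $X$ onto $L^\perp$. Its dimension is arbitrary.

The last part of (A2.4) holds in the usual case where the input rates are multiplied by $\rho=1-\epsilon$ and the service rates are fixed. This follows from Lemma 3.2(a).

## 3. A Representation for $X^\epsilon(\cdot)$ and Some Estimates

Throughout, $\epsilon$ is small, and constants $C$ do not depend on $\epsilon$, the policy or the initial situation. Estimates stated from time zero therefore hold conditionally at any stopping time. Define $N$ and $n$ by
$$X(t)=X(0)+\frac1\epsilon\sum_av_aT_a(t)+n(t),\qquad n(t)=N(t)+\sum_a\theta_av_aT_a(t). \tag{3.1}$$

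**Lemma 3.1.** *Under (A2.1), for each $p\ge2$,*
$$|EN(t)|\le C\epsilon,\qquad \Big|E\Big[N(t)N(t)'-\sum_a\Sigma_aT_a(t)\Big]\Big|\le C\epsilon(\epsilon+\sqrt t+t),$$
$$E\sup_{s\le t}|N(s)|^p\le C_p(\epsilon^2+t)^{p/2}.$$

**Proof.** We use the decomposition of [18], in unscaled time. Fix $a$. Let $\nu$ be the number of its renewals by time $t$, let $R$ be the residual life, and let $D_1$ be the initial residual life. The contribution of $a$ to the unscaled noise is
$$\sum_{l=2}^{\nu+1}(\zeta_l-v_aD_l)+(\zeta_1-v_aD_1)-(\zeta_{\nu+1}-v_aR).$$

Enlarge the filtration by revealing $(D_{l+1},\zeta_{l+1})$ at the $l$th renewal. The sums are then orthogonal martingales for distinct $a$, with covariances $\Sigma_a\,ED_a\,E\nu$. The other two terms have bounded moments of all orders, by (A2.1) and because the policy does not see $R$. By Wald's identity, $ED_a\,E\nu$ differs from the mean clock reading by $O(1)$. Rescaling gives the first two bounds.

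The count $\nu$ is at most that of a clock which never stops, so $E\nu^p\le C_p(1+t)^p$. Also $E\max_{l\le\nu+1}D_l^p\le C_p(1+E\nu)$. The third bound now follows from the Burkholder–Rosenthal inequality. Q.E.D.

Choose a basic activity $a_j$ for each server, and put $g_a=v_a-v_{a_j}$ for $a\in A_j$. Then $g_a\in\mathcal D$ and $d(g_a)\le q_a$, and $g_a\in L$ if $a$ is basic. Subtracting $v(\alpha^*)=0$ shows that $\sum_jv_{a_j}\in L$. Since $T(t)-t\alpha^*\in\mathcal M$, we have
$$X(t)-X(0)-n(t)\in\mathcal D,\qquad X(t)-X(0)-n(t)\equiv\frac1\epsilon\sum_{a\text{ nonbasic}}g_aT_a(t)\pmod L. \tag{3.2}$$

Let $U(t)=\epsilon^{-1}\sum_{a\text{ nonbasic}}T_a(t)$. Suppose that $\mu\in\mathcal M$ has $v(\mu)=0$ and $\sum q_a\mu_a=0$. Then $\alpha^*+\delta\mu$ is a nominal plan for small $\delta>0$, so the nonbasic components of $\mu$ vanish. Hoffman's bound [19] says that the distance to the nonempty solution set of a linear system is at most a constant times the violation of the constraints. Applied to $(T(t)-t\alpha^*)/\epsilon$, it gives
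$$U(t)\le C\big(|X(t)|+|X(0)|+|n(t)|+\mathcal C(t)\big). \tag{3.3}$$

**Schedules.** A *schedule* is a finite list of steps. Each step has a positive duration and assigns an activity to each server. It is preceded by a *changeover*, which gives each server a possibly empty path of switches from its previous activity to the new one. The *fluid path* $\xi(\cdot)$ starts at $0$, and its velocity during a step is the sum of the $v_a$ in use.

To *execute* a schedule, multiply its durations by $\epsilon$. Make each switch when it is due or, if a setup is in progress, as soon as possible afterwards.

**Lemma 3.2.** *Assume (A2.3), and let $\lambda=\sum_{a\text{ input}}\alpha_a^*v_a$.*

(a) *$G\subset\mathcal D$, and $d=0$ on $G$. Also $\lambda-\kappa_0\mathbf 1\in\mathcal D$ for some $\kappa_0>0$.*

(b) *Given $\delta,M>0$, each $y\in\mathcal D$ with $|y|\le M$ is the endpoint of a schedule whose path stays within $\delta$ of the segment $[0,y]$ and whose cost at the rates $q_a$ is $d(y)$. Its duration and number of switches are bounded in terms of $\delta$ and $M$. If $y\in L$, its steps use only basic activities.*

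(c) *There is an arbitrarily short "start-up" schedule whose steps use only activities with $q_a=0$, whose path stays in $G$ and ends in $G^\circ$, and which serves buffer $i$ only while $\xi_i$ is bounded away from zero.*

**Proof.** (a) Let $\phi_i$ be the rate of service completions at buffer $i$ under $\alpha^*$. By balance and (A2.3), $\phi_i>0$. If $P$ is the induced routing matrix, then $(I-P')\phi=\lambda$. A set of buffers with no exit would, by balance, have no inflow, contrary to (A2.3). Hence $(I-P')^{-1}$ exists and is nonnegative.

For a vector $\psi\ge0$, put $\mu_a=-\alpha_a^*\psi_i/\phi_i$ for each activity serving buffer $i$, and assign the time released to idle activities. Then $\mu\in\mathcal M$ has zero cost, and $v(\mu)=(I-P')\psi$. Take $\psi=(I-P')^{-1}z$ for $z\in G$, and then $\psi=\phi-\kappa_0(I-P')^{-1}\mathbf 1$ with $\kappa_0$ small.

(b) Write $y=v(\mu)$ with $\mu$ optimal and $|\mu|\le C|y|$, using an extreme solution of the linear program in standard form. If $y\in L$, take $\mu$ supported on the basic activities. For $t$ large in terms of $M$, the vector $t\alpha^*+\mu$ is nonnegative and allots total time $t$ to each server. Divide this allotment into many equal rounds. The path is on the segment after each round and moves little within a round.

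(c) Keep the processors idle while each source runs through its basic activities. Then, with the sources in basic activities, run one basic service activity at a time. Run it on a buffer that is already positive, and briefly enough to keep that buffer positive. By (A2.3), all components can be made positive in this way. Finally, shrink all durations by a common factor. Q.E.D.

We also need a policy that can be used safely from any situation.

**Lemma 3.3.** *Assume (A2.1)–(A2.3).*

(a) *There is a policy with $E\sup_{s\le t}|X(s)|^4\le C(1+|x|+t)^4$ and $J^\epsilon\le C_0(1+|x|)$, where $C_0$ depends on $\beta$.*

(b) *Under (A2.4), there are $\kappa>0$ and a policy whose switching cost on $[0,t]$ is at most $C(1+t)$, and for which*
$$E|X(t)|^2\le C\big[1+((|x|-\kappa t)^+)^2\big].$$

**Proof.** Take a nominal plan $\alpha$ that is positive on the basic activities, $\mu\in\mathcal M$, and $\tau\ge1$. Divide time into periods of length $\epsilon\tau$. Divide each server's period into slots in the proportions $\alpha+\epsilon\mu$.

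In each slot the server goes to the corresponding activity by a shortest path, as fast as its setups permit. If the buffer to be served has fewer than $|A|$ customers, the server goes to an idle activity for the rest of the slot. There are at most $C$ switches per period.

Let $H(t)$ be $\epsilon^{-1}$ times the total time spent in setups on $[0,t]$, minus $\epsilon\sum s_e$, the sum being over the switches made. Up to residual lives, $H$ is a martingale. It satisfies the last bound of Lemma 3.1, by the same proof.

Suppose that buffer $i$ has at least $|A|$ customers throughout $[s,t]$. The activities that feed it use at most their slots. Those that serve it use their full slots, except for setups and the first period. Thus
$$X_i(t)-X_i(s)\le C\tau+g(t-s)+\tilde N_i(t)-\tilde N_i(s),$$
where $\tilde N_i=N_i+CH$ and $g=\max_i[\theta(\alpha)+v(\mu)]_i+C/\tau+C\epsilon$. Consequently
$$X_i(t)\le C\tau+\max\Big\{x_i+gt+\tilde N_i(t),\ \sup_{s\le t}\big[g(t-s)+\tilde N_i(t)-\tilde N_i(s)\big]\Big\}. \tag{3.4}$$
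Taking $\mu=0$ and $\tau=1$ gives (a).

For (b), mix the plan in (A2.4) with a little of $\alpha^*$, and choose $\mu$ and $\tau$ so that $g\le-2\kappa<0$. It suffices to bound the second moment of
$$\sup_{s\le t}[\tilde N_i(t)-\tilde N_i(s)-\kappa(t-s)].$$
The range $t-s\le1$ contributes $O(1)$. By the sixth moment bound, the range $2^{l-1}\le t-s\le2^l$ contributes at most $C2^{3l}/2^{4l}$. These bounds are summable. Q.E.D.

## 4. The Limit Control Problem

**Cycles.** A *cycle* $c$ is a schedule whose steps use only basic activities, whose fluid path $\xi_c$ ends at $0$, and whose first changeover starts from the activities of its last step. Its changeovers may pass through nonbasic activities.

Let $\tau_c$ be the duration of $c$ and $\alpha^c$ its vector of time fractions. Then $\alpha^c$ is a nominal plan, and $\xi_c$ takes values in $L$. Every nominal plan arises from cycles with arbitrarily small paths.

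For a switch $e$ in $c$, let $a(e)$ be the activity of the same server in the following step. Define
$$\ell_c(z)=\frac1{\tau_c}\Big[\int_0^{\tau_c}h(z+\xi_c(s))\,ds+\sum_{e\in c}k_e\Big],$$
$$b_c=\theta(\alpha^c)-\frac1{\tau_c}\sum_{e\in c}s_ev_{a(e)},\qquad \Sigma_c=\sum_a\alpha^c_a\Sigma_a, \tag{4.1}$$
where switches are counted with multiplicity. We say that $c$ *fits at* $z$ if $z+\xi_c(s)\in G$ for all $s$.

**Admissible controls.** Let $w$ be a standard Wiener process on some filtered probability space. A control consists of stopping times $0=t_0<t_1<\cdots\to\infty$, together with cycles $c_l$ and displacements $y_l\in\mathcal D$ that are known at time $t_l$. Put $c(t)=c_l$ on $[t_l,t_{l+1})$, and
$$Z(t)=z+\sum_{t_l\le t}y_l+\int_0^tb_{c(s)}\,ds+\int_0^t\Sigma_{c(s)}^{1/2}\,dw(s). \tag{4.2}$$
We require that $c(t)$ fit at $Z(t)$ for all $t$. The value is
$$V_\beta(z)=\inf E\Big[\int_0^\infty e^{-\beta t}\ell_{c(t)}(Z(t))\,dt+\sum_le^{-\beta t_l}d(y_l)\Big]. \tag{4.3}$$

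There is a simple *default control*. Use one fixed cycle, start at a sufficiently high level, and add one unit to a coordinate whenever it falls to the level needed for the cycle to fit. Its cost is at most $C_0(1+|z|)$, after enlarging $C_0$.

Upward displacements are free, and translating a controlled path upward preserves admissibility. Hence
$$V_\beta(z)\le V_\beta(z+y)\le V_\beta(z)+\operatorname{Lip}(h)|y|/\beta,\qquad y\in G. \tag{4.4}$$
Any function satisfying inequalities of this form is Lipschitz, as one sees by comparing two points with their componentwise maximum.

**Subsolutions.** Let $\mathcal A_cf=\frac12\operatorname{tr}(\Sigma_cD^2f)+b_c\cdot Df$. A *subsolution* is a function $f\in C^2(\mathbb R^K)$, with bounded first and second derivatives, such that for $z\in G$
$$Df(z)\cdot y+d(y)\ge0\quad\text{for all }y\in\mathcal D, \tag{4.5}$$
$$\mathcal A_cf(z)-\beta f(z)+\ell_c(z)\ge0\quad\text{for all }c\text{ that fit at }z. \tag{4.6}$$

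By (4.5), $Df\perp L$, so $f$ depends only on the workload. Thus $p_j=-Df\cdot v_{a_j}$ does not depend on the choice of the basic activity $a_j$. Put $\mathcal A_af=\frac12\operatorname{tr}(\Sigma_aD^2f)+\theta_av_a\cdot Df$, and let $j(e)$ be the server making the switch $e$. Then
$$\mathcal A_cf=\sum_a\alpha_a^c\mathcal A_af+\frac1{\tau_c}\sum_{e\in c}s_e\,p_{j(e)}. \tag{4.7}$$
So (4.6) involves a deterministic lot scheduling problem in which a switch costs $k_e+s_ep_{j(e)}$. The number $p_j$ is the price of the time of server $j$.

**Review plans.** Let $B^c(t)=b_ct+\Sigma_c^{1/2}w(t)$ and $\sigma=1\wedge\inf\{t:|B^c(t)|\ge r\}$. By monotonicity in $r$, this stopping time is almost surely a continuous functional of the path for all but countably many $r\in(0,1]$. We use only such radii, together with $r=0$.

A *decision* is a triple $(y,c,r)$ with $y\in\mathcal D$. It means: move by $y$, then use $c$ until time $\sigma$. It is *allowed at* $z\in G^\circ$ if the closed $r$-neighborhood of the curve $z+y+\xi_c$ lies in $G^\circ$. This is an open condition on $z$.

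A *review plan* has finitely many stages. For each stage, a compact subset of $G^\circ$ is divided into finitely many Borel cells, and each cell is given one decision that is allowed on its closure. All possible end states of a stage must be interior to the compact set of the next stage. The cost of the plan is the discounted cost of its stages plus the discounted terminal charge $u_0(Z)=C_0(1+|Z|)$.

**Theorem 4.1.** *Assume (A2.1)–(A2.3).*

(a) *For each compact $\mathcal K\subset G^\circ$ and $\delta>0$, some review plan has cost at most $V_\beta+\delta$ on $\mathcal K$.*

(b) *$V_\beta$ is the supremum of the subsolutions on $G$.*

(c) *For each $\delta\in(0,1)$ there is a subsolution $f$ with $f\ge(1-\delta)V_\beta-C_1\delta/\beta$ on $G$, where $C_1=3\sqrt K\operatorname{Lip}(h)$, and with the following properties:*

1. *$f$ is bounded below and has bounded derivatives of orders one to three.*
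2. *(4.5) holds on all of $\mathbb R^K$.*
3. *The inequality in (4.6) holds whenever $z+\xi_c(\cdot)\ge-\delta\mathbf 1$.*
4. *$h(z)-\beta f(z)\to\infty$ as $|z|\to\infty$ in $G$.*

**Proof.** *Step 1: value iteration.* Write
$$\mathcal S_{c,r}g(z)=E\Big[\int_0^\sigma e^{-\beta t}\ell_c(z+B^c(t))\,dt+e^{-\beta\sigma}g(z+B^c(\sigma))\Big].$$
On $G^\circ$ define $u_{n+1}(z)=\inf[d(y)+\mathcal S_{c,r}u_n(z+y)]$, the infimum being over the decisions allowed at $z$. Taking $y=0$ and $r=0$ shows that $u_{n+1}\le u_n$.

Let $\Lambda=\max(C_0,\operatorname{Lip}(h)/\beta)$. The argument for (4.4) gives, by induction,
$$u_n(z)\le u_n(z+y)\le u_n(z)+\Lambda|y|,\qquad y\in G .$$
Hence $u_n$ decreases, locally uniformly, to a Lipschitz function $u\ge0$, which we extend to $G$ by continuity. Subadditivity of $d$ and passage to the limit give
$$u(z)\le d(y)+u(z+y),\qquad u(z)\le\mathcal S_{c,r}u(z). \tag{4.8}$$
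The first inequality holds for $y\in\mathcal D$ and $z,z+y\in G$. The second holds when $(0,c,r)$ is allowed at $z$.

Choose $n$ with $u_n\le u+\delta/2$ on $\mathcal K$. By openness and continuity, $\mathcal K$ can be divided into finitely many cells, on each of which one decision attains $u_n$ to within $\delta/2n$. Enclose the possible end states in the interior of a compact subset of $G^\circ$, and repeat with $u_{n-1}$, and so on. This gives a review plan of cost at most $u+\delta$. Following it with the default control shows that $V_\beta\le u$.

*Step 2: smoothing.* Extend $u$ to $\mathbb R^K$ by
$$\tilde u(z)=\inf\{d(y)+u(z+y):\ y\in\mathcal D,\ z+y\in G\}.$$
By (4.8), $\tilde u=u$ on $G$. The first inequality of (4.8) holds everywhere for $\tilde u$. Also $\tilde u(z)\le\tilde u(z+y)\le\tilde u(z)+\Lambda|y|$ for $y\in G$, so $\tilde u$ is Lipschitz.

Let $\vartheta$ be a smooth probability density supported in $[2\delta,3\delta]^K$, and put
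$$f_0(z)=\int\tilde u(z+y)\vartheta(y)\,dy .$$
Then $f_0\ge u$ on $G$, and $f_0$ has properties 1 and 2.

Suppose that $z+\xi_c\ge-\delta\mathbf 1$ and $r<\delta$. Then $(0,c,r)$ is allowed at $z+y$ for every $y$ in the support of $\vartheta$. Integrate the second inequality of (4.8) against $\vartheta$, noting that $B^c$ and $\sigma$ do not depend on the starting point. Apply Dynkin's formula, divide by $E\sigma$, and let $r\downarrow0$. The result is
$$\mathcal A_cf_0(z)-\beta f_0(z)+\ell_c(z)+C_1\delta\ge0. \tag{4.9}$$

Using one fixed cycle with $|\xi_c|\le\delta$ in (4.9) shows that $\beta f_0-h$ is bounded above on $G$. Since $d$ and $\ell_c$ are nonnegative, the function
$$f=(1-\delta)(f_0-C_1\delta/\beta)$$
has properties 1–4. Moreover $f\ge(1-\delta)u-C_1\delta/\beta$ on $G$.

*Step 3: verification.* Let $f$ be any subsolution, and take a control of finite cost. By Itô's formula, (4.5) and (4.6), $f(z)$ is at most the cost of the control plus $e^{-\beta t}Ef(Z(t))$.

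The function $f$ is constant on the curve $Z(t)+\xi_{c(t)}$. Therefore (A2.2) gives $f(Z(t))\le C[1+\ell_{c(t)}(Z(t))]$, and $\liminf_{t\to\infty} e^{-\beta t}Ef(Z(t))\le0$. Thus $f\le V_\beta$.

Letting $\delta\to0$ in Step 2 gives $u\le V_\beta$. So $u=V_\beta$, and all three assertions follow. Q.E.D.

## 5. Convergence of the Costs and Approximate Optimality

We first show that no physical policy can do better than the limit problem.

**Theorem 5.1.** *Assume (A2.1)–(A2.3), and let $f$ be as in Theorem 4.1(c). Then*
$$V^\epsilon(\mathfrak s)\ge f(x)-o(1)(1+|x|),$$
*where $o(1)\to0$ as $\epsilon\to0$, uniformly in $\mathfrak s$.*

**Proof.** Constants may depend on $f$. Put $\eta=\epsilon^{1/2}$ and $\delta'=\epsilon^{1/8}$. Fix any policy and a window $[t,t+\eta)$. Let $\Delta$ denote increments over the window, and $E_t$ the expectation given the past at its start. Put
$$z=X(t),\qquad \omega=\sup_{t\le s\le t+\eta}|n(s)-n(t)|.$$
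Call the window *good* if $\Delta U+\omega\le\delta'$. By Lemma 3.1 and Markov's inequality,
$$\eta\,P_t\{\text{not good}\}\le C\eta^2/\delta'^2+2\eta E_t\Delta U/\delta'=o(1)(\eta+E_t\Delta U). \tag{5.1}$$

(a) *Setup times.* Call a switch *critical* if $s_e>0$ and it leads to a nonbasic activity. For a critical switch $p_{j(e)}\ge0$, by (4.5). For any other switch with $s_e>0$, the server has a basic idle activity, so $p_{j(e)}=0$.

Let $S_j=\epsilon\sum s_e$, summed over the critical switches of server $j$ in the window, and let $S=\sum_jS_j$. Define $\hat S_j$ in the same way from the actual unscaled setup times. Let $I_j$ be $\epsilon^{-1}$ times the time spent by $j$ in nonbasic idle activities during the window.

At most one of these setups is unfinished at the end of the window. Hence $\hat S_j\le I_j+\epsilon R$, where $R$ is a residual life. Wald's identities give $E_t\hat S_j=E_tS_j$ and $E_t(\hat S_j-S_j)^2\le C\epsilon E_tS_j$. It follows that
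$$E_tS\le E_t\Delta U+C\epsilon,\qquad E_t(S_j-I_j)^+\le C\epsilon/\delta'+C\delta'E_t\Delta U. \tag{5.2}$$

(b) *Closing up the path.* Define
$$\Phi=\int_t^{t+\eta}(h-\beta f)(X(s))\,ds+\sum_a\Delta T_a\,\mathcal A_af(z)+\epsilon\sum_{e\text{ in the window}}k_e .$$
By properties 1 and 4, we always have $\Phi\ge-C\eta$. We claim that in a good window
$$\Phi+\sum_jp_j(z)S_j\ge-C\epsilon-C\delta'(\eta+S). \tag{5.3}$$

The proof of the claim is pathwise. Choose $M$ such that $h-\beta f\ge\sum_a\sup|\mathcal A_af|$ at all points of $G$ of norm greater than $M$. Let $[t',t'']$ be the smallest closed interval containing all times in the window at which $|X|\le M$. The rest of the window contributes a nonnegative amount to the left side of (5.3). In particular, the claim holds if there are no such times. Otherwise $|X(t')|,|X(t'')|\le M+1$.

Delete from $[t',t'']$ the times at which some server is in a nonbasic activity. Their total length is at most $\epsilon\Delta U\le\epsilon$, so they contribute at least $-C\epsilon$ to the first two terms of $\Phi$. If no time of positive length remains, the claim follows.

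Otherwise, stretch the remaining times by the factor $1/\epsilon$. This gives a schedule with basic steps, whose changeovers are the switches actually made between those steps. Switches before its first step or after its last step may be dropped, since their contributions are nonnegative. By (3.1), its fluid path satisfies
$$|X(t')+\xi-X(s)|\le C(\Delta U+\omega)\le C\delta'$$
at corresponding times.

The endpoint of $\xi$ lies in $L$ and has norm at most $2M+3$. Use Lemma 3.2(b), with tolerance $\delta/2$, to return the path to $0$, and add a changeover back to the first step. The added part has bounded duration and a bounded number of switches. Since $X\ge0$, for small $\epsilon$ the resulting cycle $c$ satisfies
$$X(t')+\xi_c\ge-\delta\mathbf 1 .$$

Apply property 3 at $X(t')$, multiply by $\epsilon\tau_c$, and use (4.7). The added part contributes at most $C\epsilon$. In the remaining part, make three replacements:

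* $h(X(t')+\xi)$ by $h(X(s))$;
* $f(X(t'))$ by $f(X(s))$;
* the derivatives of $f$ at $X(t')$ by those at $z$.

By (3.2), $X$ stays within $C\delta'$ of $z+L$ during the window. Also $f$ is invariant under translation by $L$. The total error is therefore at most $C\delta'(\eta+S)$. This proves (5.3).

(c) *The increment of $f$.* Let $Y(s)=\epsilon^{-1}\sum_{a\text{ nonbasic}}g_a[T_a(s)-T_a(t)]$. By (3.2),
$$f(X(t+\eta))=f(z+\Delta n+Y(t+\eta)).$$
Hence
$$F:=f(X(t+\eta))-f(z+\Delta n)+\frac1\epsilon\sum_aq_a\Delta T_a=\frac1\epsilon\sum_{a\text{ nonbasic}}\int_t^{t+\eta}\big[Df(z+\Delta n+Y(s))\cdot g_a+q_a\big]\,dT_a(s).$$
Every integrand is nonnegative, by property 2. In a good window, the integrand for an idle activity of server $j$ is at least $p_j(z)-C\delta'$. Thus $F\ge0$ always, and in a good window
$$F\ge\sum_jp_j(z)I_j-C\delta'\Delta U. \tag{5.4}$$

Taylor's formula and Lemma 3.1 give
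$$E_t\Big[f(z+\Delta n)-f(z)-\sum_a\Delta T_a\,\mathcal A_af(z)\Big]=O(\epsilon+\eta^{3/2})=o(\eta). \tag{5.5}$$
Since $f$ is bounded below, Lipschitz and invariant under $L$,
$$(1-e^{-\beta\eta})f(X(t+\eta))\le\beta\int_t^{t+\eta}f(X(s))\,ds+C\eta(\Delta U+\omega+\eta). \tag{5.6}$$

(d) *Summation.* By (5.5) and (5.6),
$$E_t\big[\Delta\mathcal C+e^{-\beta\eta}f(X(t+\eta))-f(z)\big]\ge E_t(\Phi+F)-o(1)(\eta+E_t\Delta U).$$
By (5.3) and (5.4),
$$\Phi+F\ge-C\eta I_{\{\text{not good}\}}-C\epsilon-C\delta'(\eta+S+\Delta U)-C\sum_j(S_j-I_j)^+ .$$
By (5.1) and (5.2), the conditional mean of the right side is at least $-o(1)(\eta+E_t\Delta U)$.

Multiply by $e^{-\beta t}$ and sum over $t=0,\eta,2\eta,\dots$. For fixed $\epsilon$, $E|X(t)|$ grows at most linearly, so there is no terminal term. By (3.3) and (A2.2), $E\int e^{-\beta t}dU\le C(1+|x|+J^\epsilon)$. We obtain
$$e^{\beta\eta}J^\epsilon\ge f(x)-o(1)(1+|x|+J^\epsilon).$$
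Minimize over policies and use $V^\epsilon\le C_0(1+|x|)$. Q.E.D.

**Adapting a review plan to the network.** The adapted policy $\pi^\epsilon$ is as follows.

1. Execute a start-up schedule.
2. At each stage, read off the decision $(y,c,r)$ for the cell containing $X$. Execute a schedule from Lemma 3.2(b) for $y$, with a tolerance small enough to keep the path in $G^\circ$.
3. If $r>0$, execute $c$ repeatedly. End the stage at the first end of a period at which $X$ has moved at least $r$, or time $1$ has elapsed, since the repetitions began.
4. After the last stage, use the policy of Lemma 3.3(a).

We *abort*, and pass directly to item 4, in any of the following cases. The start-up requires service from a buffer with fewer than $|A|$ customers, or moves $X$ by more than $1$. During a stage, $X$ leaves a fixed compact subset of $G^\circ$ whose interior contains all the paths and neighborhoods involved in the plan. A stage is due to begin outside its cells.

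**Theorem 5.2.** *Assume (A2.1)–(A2.3). For each $M<\infty$,*
$$\lim_{\epsilon\to0}\ \sup_{\mathfrak s:\,|x|\le M}|V^\epsilon(\mathfrak s)-V_\beta(x)|=0 .$$
*For each $\delta>0$ there are a start-up schedule and a review plan, not depending on $\epsilon$, such that for small $\epsilon$*
$$J^\epsilon(\mathfrak s,\pi^\epsilon)\le V^\epsilon(\mathfrak s)+\delta\qquad\text{whenever }|x|\le M .$$

**Proof.** Theorems 4.1(c) and 5.1 give the lower bound. For the upper bound, consider one stage with a fixed decision $(y,c,r)$, started from situations whose states converge to $z$.

The move takes time $O(\epsilon)$ and costs at most $d(y)+O(\epsilon)$. It contains a bounded number of setups, which affect $X$ by $O(\epsilon)$ in probability. The noise is $O(\sqrt\epsilon)$ in probability. So $X$ follows the fluid path and ends at $z+y+o(1)$. The same reasoning applies to the start-up.

Now restart time when the repetitions of $c$ begin, and extend $\xi_c$ periodically. Ignore for the moment the possibility of an abort. There are $O(1/\epsilon)$ changeovers in bounded time. By the exponential tails, the probability that one of them outlasts the step after it tends to zero. Outside this event, each setup $e$ takes its time from the activity $a(e)$. The law of large numbers then gives, locally uniformly in probability,
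$$T_a(t)\to\alpha_a^ct,\qquad \frac1\epsilon\sum_av_aT_a(t)-\xi_c(t/\epsilon)\to-\frac t{\tau_c}\sum_{e\in c}s_ev_{a(e)} .$$
By the functional central limit theorem for independent renewal reward processes,
$$X(\cdot)-\xi_c(\cdot/\epsilon)\Rightarrow z+y+B^c(\cdot). \tag{5.7}$$

By the choice of $r$, the duration and end state of the stage converge jointly to $\sigma$ and $z+y+B^c(\sigma)$. The probability of an abort tends to zero. The cost of the stage is bounded. Averaging $h$ over the periods, and counting the switches, shows that the discounted cost of the repetitions converges in law, jointly with the above, to
$$\int_0^\sigma e^{-\beta t}\ell_c(z+y+B^c(t))\,dt .$$

These statements hold along every convergent sequence of initial states in a cell. So the expectations converge uniformly over the cell and over situations. At an abort the state is bounded, and so is the expected remaining cost.

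Take the $n$-stage plan constructed in Step 1 of the proof of Theorem 4.1. With no stages left, the physical cost is at most $u_0$, by Lemma 3.3(a). Since each $u_l$ is continuous, induction shows that with $l$ stages left it is at most $u_l+l\delta/2n+o(1)$, uniformly on the corresponding compact set.

Choose the start-up so short that it changes $V_\beta$ by at most $\delta$. Choose $\mathcal K$ to contain a neighborhood of its fluid endpoints from $\{x\in G:|x|\le M\}$. Then $J^\epsilon(\mathfrak s,\pi^\epsilon)\le V_\beta(x)+2\delta+o(1)$. Since $\delta$ is arbitrary, both assertions follow. Q.E.D.

## 6. The Average Cost Per Unit Time

**Theorem 6.1.** *Assume (A2.1)–(A2.4). Then*
$$\gamma=\lim_{\beta\to0}\beta V_\beta(0)=\sup_{\beta>0}\beta V_\beta(0)$$
*exists and is finite, and $\gamma^\epsilon(\mathfrak s)\to\gamma$ uniformly in $\mathfrak s$. For each $\delta>0$, a policy that alternates an adapted review plan with a resetting procedure has average cost at most $\gamma^\epsilon(\mathfrak s)+\delta$ for small $\epsilon$.*

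**Proof.** (a) *The lower bound.* Fix $\beta$ and a function $f$ from Theorem 4.1(c). By (4.5), $f\ge f(0)$ on $G$. Take a policy with finite average cost $\Gamma$. Applying Theorem 5.1 at time $t$ gives
$$E\int_t^\infty e^{-\beta(s-t)}d\mathcal C(s)\ge f(0)-o(1)(1+E|X(t)|).$$

Multiply by $\beta$ and integrate over $t\in[0,T]$. The left side is at most $\int_0^\infty\beta e^{-\beta s}E\mathcal C(T+s)\,ds$. By (A2.2), $\int_0^TE|X|\,dt\le C(T+E\mathcal C(T))$. Dividing by $T$ and letting $T\to\infty$ gives $\Gamma\ge\beta f(0)-o(1)(1+\Gamma)$.

By Lemma 3.3(b), $\gamma^\epsilon\le C$. Hence
$$\sup_{\beta>0}\beta V_\beta(0)\le\liminf_{\epsilon\to0}\inf_{\mathfrak s}\gamma^\epsilon(\mathfrak s)\le C. \tag{6.1}$$

(b) *Resetting.* The part of the state that cannot be removed quickly is measured by
$$\Psi(z)=\min\{b\ge0:\ b\mathbf 1-z\in\mathcal D\}.$$
This function is subadditive and satisfies $\Psi(z)\le|z|$, so it is Lipschitz. Also $\Psi(z+y)\ge\Psi(z)$ for $y\in\mathcal D$.

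Fix $\delta\in(0,1)$. We claim that, for small $\epsilon$, the network can be brought to the set $\{\max_iX_i\le2\delta\}$ at expected cost at most
$$C_\delta+C|x|^2. \tag{6.2}$$

Use the policy of Lemma 3.3(b) for time $1+|x|/\kappa$. This costs at most $C(1+|x|^2)$ on average and leaves $E|X|^2\le C$. Thus $|X|\le M_0$ with probability at least $1/2$, for a fixed $M_0$. On this event, attempt the following descent.

Choose a cycle $c$ with $\alpha^c=\alpha^*$ and $|\xi_c|\le\delta/4$, and a radius $0<r\le\delta/4$. Perform a start-up. At each stage compute $b=\max(\Psi(X),\delta)$ and move to $b\mathbf 1$. Stop if $b=\delta$. Otherwise run $c$ with radius $r$. By Lemma 3.2(b), the errors in these moves tend to zero uniformly.

By (A2.4), $v_a$ lies in the range of $\Sigma_a$ for each basic input activity. So $\lambda$ lies in the range of $\Sigma_c$, and $B^c(\sigma)$ has positive probability of falling in any neighborhood of $-r\lambda/|\lambda|$. By Lemma 3.2(a),
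$$\Psi(b\mathbf 1-r\lambda/|\lambda|)\le(b-r\kappa_0/|\lambda|)^+ .$$
By (5.7), with probability bounded away from zero, a stage either lowers $b$ by at least $r\kappa_0/(2|\lambda|)$ or brings it to $\delta$. Give up the attempt if a stage does neither, or if it aborts.

An attempt has a bounded number of stages, bounded states and bounded cost. Its probability of success has a positive lower bound depending only on $\delta$. Repeating the whole procedure until it succeeds proves (6.2).

Now fix any $M$. If $|x|\le M$, we can first perform a start-up and move to $(\Psi(X)+1)\mathbf 1$, at cost $o(1)$. So for $\epsilon$ small in terms of $M$, the bound (6.2) improves to
$$C_\delta+C\Psi(x)^2,\qquad |x|\le M, \tag{6.3}$$
with constants that do not depend on $M$.

(c) *One episode.* Let $\beta$ be small. In this part, $C$ does not depend on $\beta$ or $\delta$. Start with $\max_ix_i\le2\delta$. By Theorem 5.2 and (4.4), there is an adapted review plan with
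$$\beta J^\epsilon\le\Gamma_\beta:=\beta V_\beta(0)+C\delta+\beta$$
for small $\epsilon$. By (6.1), $\Gamma_\beta\le C$.

Let $\mathbf e$ be an independent exponential time with rate $\beta$. Then $E\mathcal C(\mathbf e)=J^\epsilon$, and by (A2.2)
$$E\Psi(X(\mathbf e))=\beta E\int_0^{\mathbf e}\Psi(X(t))\,dt\le C. \tag{6.4}$$

Resetting involves the second moment of $\Psi$, so we stop early if $\Psi$ becomes large. Let $\mathcal R$ be the set of powers of two in $[\beta^{-1/2},\beta^{-3/4}]$. Its cardinality $n_\beta$ tends to infinity as $\beta\to0$. Let $\sigma_R$ be the first time at which $\Psi(X)\ge R$. By (3.2),
$$\Psi(X(\sigma_R+s))\ge R-Cs-|N(\sigma_R+s)-N(\sigma_R)| .$$

Hence there is $\kappa_1>0$ with the following property, for small $\beta$ and $R\in\mathcal R$. Given $\sigma_R<\mathbf e$, with probability at least $1/2$ the inequalities $\Psi(X(t))\ge R/2$ and $t<\mathbf e$ persist for a further time $\kappa_1R$. Since $\sum_{R\in\mathcal R}R\,I_{\{\Psi\ge R/2\}}\le4\Psi$, (6.4) gives
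$$\sum_{R\in\mathcal R}R^2P\{\sigma_R<\mathbf e\}\le C/\beta .$$

Choose $R$ uniformly at random from $\mathcal R$, and stop the plan at $\tau=\mathbf e\wedge\sigma_R$. The jumps of $X$ are $O(\epsilon)$, and $\beta^{-1/2}\le R\le\beta^{-3/4}$. Therefore
$$\beta E\tau=1-P\{\sigma_R<\mathbf e\}\ge1-C/n_\beta,\qquad \beta E\Psi(X(\tau))^2\le C/n_\beta+C\beta^{1/4}. \tag{6.5}$$

By Lemma 3.3(a), $E|X(\tau)|^4$ is bounded uniformly in $\epsilon$. Choose $M$ so that $E[|X(\tau)|^2;\,|X(\tau)|>M]\le1$. Reset the network at time $\tau$, using (6.3) if $|X(\tau)|\le M$ and (6.2) otherwise. This completes one episode.

(d) *The upper bound.* Make an initial reset and then repeat the episodes. The bounds on their mean costs and durations hold conditionally on the past.

Apply Wald's argument to the episodes begun by time $T$. In doing so, truncate each $\tau$ at a large constant; the effect is uniformly small because $\tau\le\mathbf e$. The average cost is then at most the ratio of the two bounds. Thus
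$$\limsup_{\epsilon\to0}\sup_{\mathfrak s}\gamma^\epsilon(\mathfrak s)\le\frac{\Gamma_\beta+\beta C_\delta+C/n_\beta+C\beta^{1/4}}{1-C/n_\beta}.$$
Let $\beta\to0$ and then $\delta\to0$. The left side is at most $\liminf_{\beta\to0}\beta V_\beta(0)$. Together with (6.1), this proves the theorem. Q.E.D.

## 7. An Explicit Solution: Polling with Several Servers

Consider $K$ queues and $m<K$ identical processors. Any processor can serve any queue, and several can work at one queue. A processor that changes queues needs a setup time with mean $s>0$. It may idle without losing its setting.

The service times have mean $1$ and variance $c_s^2$. Each queue has renewal arrivals with rate $\rho m/K$ and squared coefficient of variation $c_a^2>0$. Let $\mathrm{OPT}(\rho)$ be the least long run mean number of customers in the system, over all policies.

**Theorem 7.1.** *Under (A2.1),*
$$\lim_{\rho\uparrow1}(1-\rho)\,\mathrm{OPT}(\rho)=\frac{c_a^2+c_s^2+(K-m)s}{2}.$$

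**Proof.** Take $\epsilon=1-\rho$ and $h(z)=\sum_i z_i$. Set $\theta_a=-1$ for the inputs and $\theta_a=0$ otherwise, and let all $k_e$ and $q_a$ be zero. Then (A2.2)–(A2.4) hold and $\gamma^\epsilon=(1-\rho)\mathrm{OPT}(\rho)$.

Here $L=\{\sum y_i=0\}$ and $\mathcal D=\{\sum y_i\ge0\}$. So on $G$ a subsolution is a nondecreasing function $F$ of $W=\sum z_i$. Let $\nu_c$ be the number of setups per unit time in the cycle $c$, and put $\sigma^2=m(c_a^2+c_s^2)$. Then (4.6) becomes
$$\tfrac12\sigma^2F''+(s\nu_c-m)F'-\beta F+W\ge0. \tag{7.1}$$

(a) *The least setup frequency.* We show that, among the cycles that fit at some point of total content $W>0$,
$$\min_c\nu_c=\frac{m(K-m)}{2W}. \tag{7.2}$$
The lower bound is a multiserver form of the classical lot size inequality.

Put $b=m/K<1$, extend the cycle periodically, and fix a queue $i$. A *visit* is a maximal interval during which one given processor serves $i$. The visits in one period have total length $b\tau_c$. For a visit ending at time $t^*$, define
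$$\varphi(t)=\big[(\text{length of the part of the visit after }t)-b(t^*-t)\big]^+,\qquad t\le t^*,$$
and set $\varphi=0$ after $t^*$. If the visit has length $l$, the graph of $\varphi$ is a triangle of area $l^2(1-b)/(2b)$.

The content of queue $i$ at time $t$ is at least the sum of $\varphi(t)$ over all visits. To see this, let $t^*$ be the latest endpoint of a visit with $\varphi(t)>0$. The content at $t^*$ is nonnegative. So the content at $t$ is at least the total service on $[t,t^*]$ minus $b(t^*-t)$, and this dominates the sum.

Let $\nu_i$ be the frequency of visits to $i$, and $\bar z_i$ its mean content. Integrating over a period and using Schwarz' inequality gives $\bar z_i\nu_i\ge b(1-b)/2$. Each visit needs a setup, and $\sum\bar z_i=W$. Hence
$$\nu_c\ge\sum_i\nu_i\ge K^2b(1-b)/(2W),$$
which is the right side of (7.2).

For equality, use steps of length $\tau/K$, and in step $l$ serve the queues $l,\dots,l+m-1$, modulo $K$. Exactly one processor moves at each step, and the assignment repeats after at most $mK$ steps. Each queue follows a sawtooth of height $b(1-b)\tau$, which we place so that its minimum is zero. Then $W=Kb(1-b)\tau/2$ and $\nu_c=K/\tau$, as required.

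(b) *The value.* Put $a=sm(K-m)/2$ and $\Theta=a+\sigma^2/2$. By (7.2), every subsolution satisfies (7.1) with $s\nu_c=a/W$.

Integrate this inequality against the gamma density proportional to $W^{2a/\sigma^2}e^{-2mW/\sigma^2}$. The derivative terms integrate to zero, and the mean of the density is $\Theta/m$. Since $F$ is nondecreasing, $\beta F(0)\le\Theta/m$. Theorems 4.1(b) and 6.1 give $\gamma\le\Theta/m$.

Conversely, fix $M$. Choose a smooth convex $F_0$, with bounded first and second derivatives, such that $F_0(W)=W^2/2$ on $[0,M]$ and $F_0'(W)\le\min(W,M+1)$ for $W\ge0$. Put $\Lambda=m+\Theta/M+\beta(M+1)$.

Use (7.2) for $W\le M$, and the inequality $\Theta W/M\ge\Theta$ for $W>M$. For every cycle that fits, we get
$$\tfrac12\sigma^2F_0''+(s\nu_c-m)F_0'-\beta F_0+\Lambda W\ge\Theta .$$
Thus $(F_0+\Theta/\beta)/\Lambda$ is a subsolution, and $\beta V_\beta(0)\ge\Theta/\Lambda$. Let $\beta\to0$ and then $M\to\infty$. This gives $\gamma=\Theta/m$, which is the asserted value. Q.E.D.

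The cycle attaining (7.2) keeps the processors apart and moves them one at a time. If they instead travel together and empty the queues in turn, the setup frequency at the same total content is larger by the factor $m(K-1)/(K-m)$. This is why the control in (4.2) has to be a schedule for the whole network.
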